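\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Representation of Sparse Networks\\ in Dimension Linear in the Arboricity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node embedding represents a graph exactly if the signs of its pairwise scores distinguish edges from non-edges. Chanpuriya et al.\ showed that a graph of arboricity $\alpha$ has an exact representation of dimension $4\alpha^2+1$ in the logistic principal components analysis (LPCA) model, and one with $6(4\alpha^2+1)$ communities in a symmetric nonnegative model.

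We reduce both bounds to $3d+1\le 6\alpha-2$, where $d$ is the degeneracy of the graph. Some graphs require dimension $2\alpha+2$, so the worst-case dimension in both models is $\Theta(\alpha)$. Our construction proves more: with the same $3d+1$ communities, one can prescribe an arbitrary real logit on every edge while making the logits of all non-edges as negative as desired. For this stronger guarantee, we show that $3d+1$ is the exact optimum for every $d\geq 1$, even among factorizations that are neither symmetric nor nonnegative.
\end{abstract}

\section{Introduction}\label{sec:intro}

Social, biological, and information networks are commonly modeled by assigning a short vector to each node and computing link probabilities from products of these vectors. Such a model is useful only if short vectors can express the networks that occur in practice, which tend to have few edges overall and a small number of nodes with very high degree. It is more useful still if the coordinates can be read as community memberships. This paper asks how many coordinates are needed to meet both demands.

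\paragraph{Expressiveness on sparse networks}
\citet{seshadhri2020} proved that low-dimensional dot product models cannot produce many triangles among low-degree nodes. \citet{chanpuriya2020} observed that this obstacle disappears in the LPCA model, where each node has a left and a right vector: dimension $2\Delta+1$ then represents any graph of maximum degree $\Delta$ exactly. To accommodate high-degree nodes, \citet{chanpuriya2021} gave a bound of $4\alpha^2+1$ in terms of the \emph{arboricity} $\alpha$, the least number of forests that cover the edges. The square comes from an entrywise product of two matrices of rank $O(\alpha)$. It is costly: on two of the five networks studied in that paper, the arboricity bound is weaker than the degree bound (Table~\ref{tab:bounds}).

\paragraph{The cost of interpretability}
\citet{chanpuriya2021} also proposed a symmetric model with nonnegative embeddings, whose coordinates are communities that either attract or repel their members. They showed that it simulates the LPCA model with six times as many coordinates. We will see that, for the problem of realizing given edge probabilities on a graph of given degeneracy, symmetry and nonnegativity cost nothing in the worst case.

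\paragraph{Growing networks: Motivating example}
Start with ten isolated nodes, and let each new node link to ten earlier ones, chosen by preferential attachment or any other rule. The maximum degree can grow without bound, while the arboricity is $10$ once the network is large. The earlier guarantees are $401$ LPCA dimensions and $2406$ communities. We show that $31$ communities suffice, even if each edge must receive its own specified probability. The relevant parameter is the \emph{degeneracy} $d$: the least number such that the nodes can be ordered with each having at most $d$ earlier neighbors.

\paragraph{Summary of main contributions}
\begin{itemize}
\item We prove that every graph of degeneracy $d$ and arboricity $\alpha\ge1$ has an exact LPCA factorization of dimension $3d+1\le 6\alpha-2$. The logits of the edges may be prescribed arbitrarily (Theorem~\ref{thm:main}).
\item We obtain the same guarantee with $3d+1$ nonnegative communities (Corollary~\ref{cor:community}). We also reduce the cost of converting an arbitrary $k$-dimensional LPCA factorization from $6k$ to $2k+2$ communities (Theorem~\ref{thm:convert}).
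\item We show that $3d+1$ is optimal for every $d$ when logits are prescribed (Theorem~\ref{thm:lower-weighted}). When only signs matter, we prove a lower bound of $2d+2$ (Theorem~\ref{thm:lower-sign}). The upper bound is then optimal for forests, and in general it is within a factor of $3/2$ in terms of degeneracy and a factor of $3$ in terms of arboricity.
\end{itemize}

\section{Graph Factorization Models}\label{sec:model}

Let $G$ be a simple undirected graph with node set $[n]=\{1,\dots,n\}$, edge set $E$, and adjacency matrix $A$. A \emph{non-edge} is any pair $(u,v)$ with $A_{uv}=0$, including the pairs with $u=v$. Both models below form a logit matrix $L\in\R^{n\times n}$ and assign the pair $(u,v)$ the link probability $\sigma(L_{uv})$, where $\sigma(z)=1/(1+e^{-z})$. The LPCA model of dimension $k$ takes
\[
L=XY^\top,\qquad X,Y\in\R^{n\times k}.
\]
The community model of \citet{chanpuriya2021} takes
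\[
L=BB^\top-CC^\top,\qquad B\in\R_+^{n\times k_B},\quad C\in\R_+^{n\times k_C},
\]
where $\R_+=[0,\infty)$. The columns of $B$ are homophilous communities and those of $C$ are heterophilous ones. Here $L$ has rank at most $k_B+k_C$, so lower bounds for the first model apply to the second.

\paragraph{Exact representation}
Let $H$ act entrywise, sending positive, zero, and negative numbers to $1$, $\frac12$, and $0$, respectively. The matrix $L$ represents $G$ \emph{exactly} if $H(L)=A$; in that case $\sigma(tL)\to A$ as $t\to\infty$. The least rank of such an $L$ is also known as the \emph{sign rank} of $A$.

\paragraph{Degeneracy and arboricity}
A \emph{parent} of node $u$ is a neighbor $v$ with $v<u$. A graph is \emph{$d$-degenerate} if its nodes can be numbered so that each has at most $d$ parents. The degeneracy $d$ and arboricity $\alpha$ of a graph with at least one edge satisfy the standard inequalities
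\begin{equation}\label{eqn:degen}
\alpha\le d\le 2\alpha-1 .
\end{equation}
For the first, put the edges from each node to its parents into different forests. For the second, a subgraph on $m$ nodes has at most $\alpha(m-1)$ edges, so it has a node of degree at most $2\alpha-1$; number that node last and repeat.

\section{Related Work}\label{sec:related}

\paragraph{Exact embeddings and sign rank}
The bound $2\Delta+1$ rests on the polynomial interpolation argument of \citet{afr1985}, which applies whenever every row of a matrix is sparse; see \citet{amy2016} for more on sign rank. Threshold representations of graphs by dot products were studied by \citet{reiterman1989}, who showed that complements of forests need only constant dimension. Bounded degeneracy also implies bounded sign rank through communication protocols with an equality oracle \citep{hatami2022,harms2023}, but that route gives an exponential bound. Recently, \citet{gokhale2026} bounded the dimension needed to represent reachability in terms of treewidth and the number of cross-edges. The closest work to ours is that of \citet{chanpuriya2021}, and we know of no earlier bound in terms of arboricity alone that is better than quadratic. One ingredient of our proof is the familiar device of simulating a decision list by summands of rapidly increasing magnitude.

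\paragraph{Nonlinear and nonnegative factorizations}
\citet{saul2022} proposed writing a sparse nonnegative matrix as $\max(0,L)$ with $L$ of low rank. \citet{saul2026} study this decomposition further. They bound its rank from below by the rank of any positive submatrix, and note that this bound is vacuous for binary matrices. Our results show that the worst-case rank over $d$-degenerate graphs, weighted or unweighted, is either $3d$ or $3d+1$. The separation of a graph model into attracting and repelling parts appears in \citet{peysakhovich2021}, without a nonnegativity constraint.

\paragraph{Lower bounds}
By Radon's theorem, if homogeneous halfspaces cut out every set of at most $d$ points from a large set of points in $\R^k$, then $k\ge 2d+1$. This is the classical obstruction to neighborly polytopes, and it already shows that dimension linear in $d$ is necessary. We combine it with an orthogonality argument to reach $3d+1$ for prescribed logits. Our bound for signs uses the Borsuk--Ulam theorem in the manner of the van Kampen--Flores theorem \citep{matousek2003}. \citet{frick2026} develop a general topological framework for lower bounds on sign rank.

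\section{Theoretical Results}\label{sec:theory}

We begin with the result to be improved.

\begin{theorem}[Quadratic Arboricity Bound, \citealp{chanpuriya2021}]\label{thm:old}
If $G$ has arboricity $\alpha$, then $A=H(XY^\top)$ for some $X,Y\in\R^{n\times(4\alpha^2+1)}$, and $A=H(BB^\top-CC^\top)$ for some nonnegative $B,C$ with $k_B+k_C=6(4\alpha^2+1)$.
\end{theorem}

Our proofs do not use this theorem. We first give a linear bound for the LPCA model, then carry it over to the community model without loss, and finally prove the lower bounds.

\paragraph{Linear bound for exact representation}
The main theorem is as follows. Note that $6\alpha-2<4\alpha^2+1$ for every $\alpha$.

\begin{theorem}[Exact LPCA Factorization in Dimension $3d+1$]\label{thm:main}
Let $G$ be $d$-degenerate, let $w\in\R^E$ be arbitrary, and let $R>0$. There is a symmetric matrix $L\in\R^{n\times n}$ of rank at most $3d+1$ such that
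\begin{equation}\label{eqn:goal}
L_{uv}=w_{uv}\ \text{ on every edge},\qquad L_{uv}<-R\ \text{ on every non-edge}.
\end{equation}
In particular, if $G$ has arboricity $\alpha\geq1$, then $A=H(XY^\top)$ for some $X,Y\in\R^{n\times(6\alpha-2)}$.
\end{theorem}

It is natural to represent $d$ forests separately and add the resulting matrices. The difficulty is that the negative entries of one summand can overwhelm the positive entries of another. We avoid this by choosing a forest together with its matrix, in such a way that the matrix nearly vanishes on all the other edges of the graph.

For a strictly positive vector $a\in\R^n$ and any $\lambda\in\R^n$, define the symmetric matrix $Q(a,\lambda)$ by
\[
Q(a,\lambda)_{uv}=a_ua_v-(\lambda_u+\lambda_v)\,a_u^2a_v^2 .
\]
For fixed $a$, it is an affine function of $\lambda$. It has rank at most three, since
\begin{equation}\label{eqn:rank3}
Q(a,\lambda)=aa^\top+gc^\top+cg^\top,\qquad\text{where } g_u=a_u^2 \text{ and } c_u=-\lambda_ua_u^2 .
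\end{equation}

\begin{algorithm}[t]
\caption{Selecting One Parent per Node}\label{alg:heights}
\textbf{input} a graph on $[n]$\\
\textbf{output} heights $h\in\R^n$ and a set of edges $F$
\begin{algorithmic}[1]
\State $F\gets\emptyset$
\For{$u\gets1$ to $n$}
  \If{$u$ has no parent}
    \State $h_u\gets 2^{-u}$
  \Else
    \State $p(u)\gets$ a parent of $u$ of greatest height
    \State $h_u\gets 2^{-u}-h_{p(u)}$, and add the edge $\{u,p(u)\}$ to $F$
  \EndIf
\EndFor
\State \textbf{return} $h,F$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:forest}
Let $h$ and $F$ be the output of Algorithm~\ref{alg:heights} on any graph $G$, and for $t>1$ put $a(t)_u=t^{h_u}$. For every $s\in\{\pm1\}^F$ there are vectors $\lambda^s(t)$ such that, as $t\to\infty$, the matrix $Q=Q(a(t),\lambda^s(t))$ satisfies:
\begin{enumerate}
\item[(i)] $s_{uv}Q_{uv}\to+\infty$ on every edge in $F$;
\item[(ii)] $Q_{uv}\to0$ on every edge in $E\setminus F$;
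\item[(iii)] $Q_{uv}\to0$ or $Q_{uv}\to-\infty$ on every non-edge.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\epsilon_u=2^{-u}$. We claim that $h_u$ is an odd integer multiple of $\epsilon_u$. Indeed, if this holds for all $v<u$, then each such $h_v$ is an even multiple of $\epsilon_u$, and the claim for $u$ follows from the definition of $h_u$. In particular, the heights are nonzero and pairwise distinct.

Set $\kappa_u=1-\frac12 s_{u\,p(u)}$ if $u$ has a parent, and $\kappa_u=1$ otherwise, so that always $\kappa_u>0$. Let $\lambda^s(t)_u=\kappa_ut^{-\epsilon_u}$. By symmetry it suffices to consider a pair with $v\le u$. With $x=h_u+h_v$, we have
\begin{equation}\label{eqn:entry}
Q_{uv}=t^{x}\left(1-\kappa_u\,t^{\,x-\epsilon_u}-\kappa_v\,t^{\,x-\epsilon_v}\right).
\end{equation}
The ratio $x/\epsilon_u$ is an odd integer if $v<u$, and twice an odd integer if $v=u$. Hence exactly one of three cases occurs.
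\begin{itemize}
\item If $x<0$, then $t^x\to0$ and the bracket in Equation~\ref{eqn:entry} tends to $1$, so $Q_{uv}\to0$.
\item If $x>\epsilon_u$, then $t^x\to\infty$ and the bracket tends to $-\infty$, so $Q_{uv}\to-\infty$.
\item If $x=\epsilon_u$, then $v<u$. Node $u$ has a parent, as otherwise $h_v=0$. Thus $h_v=h_{p(u)}$, which forces $v=p(u)$. Conversely, $v=p(u)$ gives $x=\epsilon_u$. Since $\epsilon_u<\epsilon_v$, the bracket tends to $1-\kappa_u=\frac12s_{uv}$, so $s_{uv}Q_{uv}\to+\infty$.
\end{itemize}
The third case occurs precisely on $F$, which proves (i) and (iii). For (ii), let $v$ be a parent of $u$ other than $p(u)$. Then $h_v<h_{p(u)}$, and both heights are multiples of $2\epsilon_u$. Therefore $x=\epsilon_u+h_v-h_{p(u)}\le-\epsilon_u$, and the first case applies.
\end{proof}

Applying the lemma $d$ times controls every edge. It matters below that the vectors $a^{(\ell)}$ are chosen before the signs.

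\begin{lemma}\label{lem:signs}
Suppose every node of $G$ has at most $d$ parents, and let $K>0$. There are strictly positive vectors $a^{(1)},\dots,a^{(d)}$ with the following property. For every $s\in\{\pm1\}^E$ there are $\lambda^{(1)},\dots,\lambda^{(d)}$ such that $S=\sum_{\ell=1}^dQ(a^{(\ell)},\lambda^{(\ell)})$ satisfies
\begin{equation}\label{eqn:signs}
s_{uv}S_{uv}>K\ \text{ on every edge},\qquad S_{uv}<1\ \text{ on every non-edge}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $d$. If $d=0$, there are no edges and $S=0$ works. For $d\geq1$, take $F$ and $a(t)$ from Lemma~\ref{lem:forest}. In the graph $G'$ with edge set $E\setminus F$, every node has at most $d-1$ parents. The induction hypothesis for $G'$ provides $a^{(1)},\dots,a^{(d-1)}$. For each $s\in\{\pm1\}^E$, fix the matrix $S'_s$ that it provides for the restriction of $s$ to $E\setminus F$, and consider
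\[
S'_s+Q\big(a(t),\lambda^{s|_F}(t)\big).
\]
The first summand does not depend on $t$. For all large $t$, the sum satisfies Equation~\ref{eqn:signs} on $F$ by (i). On $E\setminus F$ and on the non-edges of $G$, the matrix $S'_s$ already satisfies the required strict inequalities, and by (ii) and (iii) they persist for all large $t$. There are finitely many pairs of nodes and finitely many $s$, so a single $t$ works for all of them. Set $a^{(d)}=a(t)$.
\end{proof}

Convexity now turns control of the signs into control of the values.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Number the nodes so that each has at most $d$ parents. We may assume $E\neq\emptyset$, since otherwise $L=-(R+1)\one\one^\top$ works. Define $y^*\in\R^E$ by $y^*_e=w_e+R+1$, take $K>\|y^*\|_\infty$, and fix $a^{(1)},\dots,a^{(d)}$ as in Lemma~\ref{lem:signs}. Then $S$ is an affine function of $\Lambda=(\lambda^{(1)},\dots,\lambda^{(d)})$, so the set
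\[
\mathcal K=\big\{(S(\Lambda)_e)_{e\in E}\ :\ S(\Lambda)_{uv}<1\text{ on every non-edge}\big\}\subseteq\R^E
\]
is convex. For each $s\in\{\pm1\}^E$ it contains a point $y^s$ with $s_ey^s_e>K$ for all $e$.

Suppose $y^*$ lies outside the convex hull of these finitely many points. Then some $\xi\in\R^E$ has $\langle\xi,y^*\rangle>\langle\xi,y^s\rangle$ for all $s$. Choosing $s$ with $\xi_e=s_e|\xi_e|$ for all $e$ gives
\[
\langle\xi,y^s\rangle\ge K\|\xi\|_1\ge\langle\xi,y^*\rangle,
\]
a contradiction. Thus $y^*\in\mathcal K$. For a corresponding $\Lambda$, the matrix
\begin{equation}\label{eqn:L}
L=\sum_{\ell=1}^dQ(a^{(\ell)},\lambda^{(\ell)})-(R+1)\one\one^\top
\end{equation}
is symmetric, satisfies Equation~\ref{eqn:goal}, and has rank at most $3d+1$. The last claim of the theorem follows by taking $w\equiv1$ and using Equation~\ref{eqn:degen}.
\end{proof}

\paragraph{Nonnegative factors at no extra cost}
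To make the factors nonnegative, we shift each of them along one positive vector $g$. All the resulting errors have the form $gr^\top+rg^\top$, so one term of that form can absorb them. Equation~\ref{eqn:rank3} already contains such a term.

\begin{lemma}\label{lem:shift}
Let $g\in\R^n$ be strictly positive, let $c,v_1,\dots,v_m\in\R^n$, and let $\eta_1,\dots,\eta_m\in\{\pm1\}$. There are nonnegative vectors $b_+,b_-,\tilde v_1,\dots,\tilde v_m$ such that
\[
gc^\top+cg^\top+\sum_{i=1}^m\eta_iv_iv_i^\top
=b_+b_+^\top-b_-b_-^\top+\sum_{i=1}^m\eta_i\tilde v_i\tilde v_i^\top .
\]
\end{lemma}

\begin{proof}
Choose $\tau$ so large that every $\tilde v_i=v_i+\tau g$ is nonnegative. With $r_i=\tau v_i+\frac12\tau^2g$, we have $v_iv_i^\top=\tilde v_i\tilde v_i^\top-gr_i^\top-r_ig^\top$. The left-hand side therefore equals
\[
g\tilde c^\top+\tilde cg^\top+\sum_i\eta_i\tilde v_i\tilde v_i^\top,\qquad\text{where }\tilde c=c-\sum_i\eta_ir_i .
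\]
Choose $\rho>0$ so large that both vectors $b_\pm=(\rho g\pm\tilde c)/\sqrt{2\rho}$ are nonnegative. Expanding gives $b_+b_+^\top-b_-b_-^\top=g\tilde c^\top+\tilde cg^\top$.
\end{proof}

We will also use the polarization identity, valid for any $X,Y$ of the same shape:
\begin{equation}\label{eqn:polar}
XY^\top+YX^\top=\tfrac12(X+Y)(X+Y)^\top-\tfrac12(X-Y)(X-Y)^\top .
\end{equation}

\begin{theorem}[From LPCA Dimension $k$ to $2k+2$ Communities]\label{thm:convert}
If $A=H(XY^\top)$ with $X,Y\in\R^{n\times k}$, then $A=H(BB^\top-CC^\top)$ for some $B,C\in\R_+^{n\times(k+1)}$.
\end{theorem}

\begin{proof}
As $A$ is symmetric, $A=H(XY^\top+YX^\top)$. By Equation~\ref{eqn:polar}, this logit matrix is a sum of $k$ terms $+vv^\top$ and $k$ terms $-vv^\top$. Apply Lemma~\ref{lem:shift} with $g=\one$ and $c=0$. The vectors that appear with a plus sign form $B$, and the others form $C$.
\end{proof}

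\begin{corollary}[Exact Factorization with $3d+1$ Communities]\label{cor:community}
For $d\ge1$, the matrix in Theorem~\ref{thm:main} can be taken to be $L=BB^\top-CC^\top$ with $B\in\R_+^{n\times2d}$ and $C\in\R_+^{n\times(d+1)}$. In particular, $6\alpha-2$ communities represent any graph of arboricity $\alpha\ge1$ exactly.
\end{corollary}

\begin{proof}
The case $E=\emptyset$ is immediate. Otherwise, expand Equation~\ref{eqn:L} using Equation~\ref{eqn:rank3}. Keep the term $gc^\top+cg^\top$ for $\ell=1$, in which $g$ is strictly positive, and rewrite the other $d-1$ such terms by Equation~\ref{eqn:polar}. Besides the kept term, there are now $2d-1$ terms $+vv^\top$ and $d$ terms $-vv^\top$, counting the constant matrix. Lemma~\ref{lem:shift} makes all these vectors nonnegative and replaces the kept term by one more term of each sign.
\end{proof}

Taking $w_e=\sigma^{-1}(P_e)$ gives a statement about generative models. Any edge probabilities $P_e\in(0,1)$ on a $d$-degenerate graph are reproduced exactly by $3d+1$ communities, with all other link probabilities below any given positive tolerance.

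\paragraph{Optimality of the bounds}
Theorem~\ref{thm:main} and Corollary~\ref{cor:community} are sharp for every $d$, already when all edge probabilities equal $\frac12$. In both proofs below, $x_u$ and $y_u$ denote the rows of $X$ and $Y$.

\begin{theorem}[Matching Lower Bound for Prescribed Logits]\label{thm:lower-weighted}
For every $d\ge1$ there is a $d$-degenerate graph such that every real matrix that is zero on its edges and negative on its non-edges has rank at least $3d+1$. For every $\alpha\geq1$ there is a graph of arboricity at most $\alpha$ for which every such matrix has rank at least $4\alpha-1$.
\end{theorem}

\begin{proof}
Let $m\ge1$, and start from a complete bipartite graph with sides $U$ and $V$, each of size at most $2m+1$. For each set $T$ of at most $m$ nodes contained in one side, including $T=\emptyset$, add a node $z_T$ whose neighborhood is $T$. Let $L=XY^\top$, with $X,Y\in\R^{n\times k}$, be zero on the edges and negative on the non-edges. We claim that $k\ge|U|+|V|$.

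Suppose $\sum_{u\in U}\mu_ux_u=0$ with $\mu\ne0$. After negating $\mu$ if necessary, it has at least as many negative as positive entries. Then $T=\{u:\mu_u>0\}$ has size at most $m$, and some entry of $\mu$ is negative. Taking the inner product with $y_{z_T}$ gives
\[
0=\sum_{u:\,\mu_u<0}\mu_uL_{u,z_T}>0,
\]
which is impossible. So the vectors $x_u$ for $u\in U$ are linearly independent. The same argument applied to $L^\top$ shows that the vectors $y_v$ for $v\in V$ are linearly independent. The two families span orthogonal subspaces of $\R^k$ because $L$ vanishes on $U\times V$. This proves the claim.

For the first statement, take $m=d$, $|U|=2d+1$, and $|V|=d$. Listing $V$, then $U$, then the added nodes shows that the graph is $d$-degenerate.

For the second, take $m=\alpha$, $|U|=2\alpha$, and $|V|=2\alpha-1$. By the theorem of \citet{nashwilliams1964}, a graph has arboricity at most $\alpha$ if every subgraph on $N\geq2$ nodes has at most $\alpha(N-1)$ edges. For $1\le i\le2\alpha$ and $1\le j\le2\alpha-1$ we have $(i-\alpha)(j-\alpha)\le\alpha(\alpha-1)$, that is, $ij\le\alpha(i+j-1)$. Hence $\alpha$ forests cover the complete bipartite graph. Each $z_T$ can then be attached by placing its edges in different forests.
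\end{proof}

These results also apply to decompositions of the form $\max(0,L)$. By Theorem~\ref{thm:main}, the adjacency matrix of any positively weighted $d$-degenerate graph has one of rank at most $3d+1$. Conversely, if $A=\max(0,L)$ for the first graph of Theorem~\ref{thm:lower-weighted}, then $L-\one\one^\top$ is zero on the edges and negative elsewhere, so $L$ has rank at least $3d$.

When only signs are prescribed, the orthogonality argument is unavailable. We use the Borsuk--Ulam theorem instead, in this form: if $k<N$, every continuous odd map from an $N$-dimensional real vector space to $\R^k$ vanishes at some nonzero point.

\begin{theorem}[Lower Bound for Exact LPCA Factorization]\label{thm:lower-sign}
For every $d\ge1$ there is a $d$-degenerate graph, hence one of arboricity at most $d$, for which $A=H(XY^\top)$ with $X,Y\in\R^{n\times k}$ implies $k\ge2d+2$.
\end{theorem}

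\begin{proof}
Take an isolated node $o$, a node $b$, and a set $U$ of $2d+1$ nodes adjacent to $b$. Let $\mathcal T$ be the family of nonempty subsets of $U$ of size at most $d$. For each $T\in\mathcal T$, add a node $v_T$ adjacent to the members of $T$. For each $\mathcal F\subseteq\mathcal T$ with $0\le|\mathcal F|\le d$, add a node $z_{\mathcal F}$ adjacent to the nodes $v_T$ with $T\in\mathcal F$. In the order of construction, every node has at most $d$ parents.

For $f\in\R^U$ and $T\in\mathcal T$, let
\[
\gamma_T(f)=\max\Big\{0,\ \min_{i\in T}f_i-\max_{i\in U\setminus T}f_i\Big\},
\qquad \mathcal F(f)=\{T\in\mathcal T:\gamma_T(f)>0\}.
\]
We need three facts about these families.
\begin{enumerate}
\item[(a)] $\mathcal F(f)$ contains at most one set of each size, so $|\mathcal F(f)|\le d$.
\item[(b)] An index maximizing $f$ lies in every member of $\mathcal F(f)$ and in no member of $\mathcal F(-f)$. In particular, the two families are disjoint.
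\item[(c)] If $f$ is not constant, one of the two families is nonempty. Indeed, the set of maximizers and its complement are both nonempty, and one of them has size at most $d$.
\end{enumerate}
On the $(2d+2)$-dimensional space of triples $(f,\beta,\omega)\in\R^U\times\R\times\R$ with $\sum_if_i=0$, define the continuous odd map
\[
\Psi(f,\beta,\omega)=\sum_{T\in\mathcal T}\big(\gamma_T(f)-\gamma_T(-f)\big)\,y_{v_T}+\beta\,y_b+\omega\,y_o .
\]
If $k<2d+2$, then $\Psi$ vanishes at a nonzero triple. Negating the triple if necessary, we may assume $\omega\le0$. By (b), the coefficient of $y_{v_T}$ is positive for $T\in\mathcal F(f)$, negative for $T\in\mathcal F(-f)$, and zero otherwise. By (c), some coefficient in $\Psi$ is nonzero.

If $\beta\le0$, let $r$ be the node $z_{\mathcal F(f)}$, which exists by (a). If $\beta>0$, let $r\in U$ be a maximizer of $f$. In either case, $r$ is adjacent to every node whose coefficient is positive and to no node whose coefficient is negative. Since $A=H(XY^\top)$, this gives $\langle x_r,\Psi(f,\beta,\omega)\rangle>0$, a contradiction.
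\end{proof}

All of these results concern dimension. The construction for Theorem~\ref{thm:main} uses numbers of widely different magnitudes, and we do not propose it as a training method. Appendix~\ref{app:bits} shows that dimension $O(\alpha)$, with a larger constant, is attainable with integer entries of $O(\alpha\log^2n)$ bits.

\section{Guarantees for Real-World Networks}\label{sec:data}

Table~\ref{tab:bounds} evaluates the bounds on the five networks of \citet{chanpuriya2021}, using the maximum degrees and degeneracies reported there; no models were fitted. On each network, the new bound is smaller than both earlier LPCA bounds by a factor of at least three.

\begin{table}[h]
\centering
\small
\caption{Dimensions guaranteed to suffice for exact representation. The quadratic bound is evaluated at $\alpha=\lceil(d+1)/2\rceil$, the most favorable value allowed by Equation~\ref{eqn:degen}. The last column holds for both models.}\label{tab:bounds}
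\begin{tabular}{lrrrrr}
\toprule
\textbf{Network} & $\Delta$ & $d$ & $2\Delta+1$ & $4\alpha^2+1$ & $3d+1$\\
\midrule
\textsc{Blog} & 3992 & 114 & 7985 & $\ge13457$ & \textbf{343}\\
\textsc{YouTube} & 628 & 19 & 1257 & $\ge401$ & \textbf{58}\\
\textsc{POS} & 3644 & 49 & 7289 & $\ge2501$ & \textbf{148}\\
\textsc{PPI} & 593 & 29 & 1187 & $\ge901$ & \textbf{88}\\
\textsc{Amazon} & 29 & 6 & 59 & $\ge65$ & \textbf{19}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The dimension needed to represent all graphs of arboricity $\alpha$ exactly is $\Theta(\alpha)$, in both the LPCA model and the nonnegative community model. When edge probabilities are prescribed on a $d$-degenerate graph, the worst-case dimension in both models is exactly $3d+1$. Some constants remain open. For signs alone, the optimum lies between $2d+2$ and $3d+1$ in terms of degeneracy, and between $2\alpha+2$ and $6\alpha-2$ in terms of arboricity. For prescribed logits, the optimum in terms of arboricity lies between $4\alpha-1$ and $6\alpha-2$. It would also be useful to know whether dimension $3d+1$ can be reached with entries of moderate precision.

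\appendix
\section{Appendix}

\subsection{Exact Representation with Short Integer Entries}\label{app:bits}

The following construction combines the polynomials of \citet{afr1985} with the peeling procedure of \citet{barenboim2010}. For each pair of nodes, the one peeled first determines the sign.

\begin{theorem}[Linear Dimension with Bounded Precision]
If $G$ has arboricity $\alpha\ge1$, then $A=H(XY^\top)$ for some $X,Y\in\mathbb Z^{n\times(16\alpha-2)}$ whose entries have $O(\alpha\log^2n)$ bits and can be computed in polynomial time.
\end{theorem}

\begin{proof}
In each round, delete all nodes whose current degree is less than $4\alpha$. Every subgraph has average degree less than $2\alpha$, so fewer than half of the nodes survive each round. Let $r(u)$ be the number of rounds that take place after the one in which $u$ is deleted; then $0\le r(u)\le\log_2n$. The set $N(u)$ of neighbors $v$ of $u$ with $r(v)\le r(u)$ has size at most $4\alpha-1$. Put
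\[
q_u(x)=1-2\prod_{v\in N(u)}(x-v)^2,\qquad M=2n^{8\alpha}.
\]
For $v\in[n]$ we have $1\le|q_u(v)|<M$, and $q_u(v)>0$ if and only if $v\in N(u)$. Define
\[
L_{uv}=M^{r(u)}q_u(v)+M^{r(v)}q_v(u).
\]
If $r(u)=r(v)$, both terms are positive when $uv$ is an edge, and both are negative otherwise. If $r(u)>r(v)$, the first term has the correct sign and exceeds the second in absolute value. The remaining case is symmetric, so $H(L)=A$.

Each $q_u$ has degree at most $8\alpha-2$. Let row $u$ of $P\in\mathbb Z^{n\times(8\alpha-1)}$ hold the coefficients of $M^{r(u)}q_u$, and let row $v$ of $V$ be $(1,v,\dots,v^{8\alpha-2})$. Then $L=PV^\top+VP^\top$, so we may take $X=(P\ \ V)$ and $Y=(V\ \ P)$. All entries have absolute value $n^{O(\alpha\log n)}$, and each step takes polynomial time.
\end{proof}

\end{document}
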